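\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{\gamma_{\mathrm{syn}}}
\newcommand{\rrs}{r_{\mathrm{rs}}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
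\newtheorem{assumption}{Assumption}

\begin{document}

\title[Exact oversmoothing rates for leaky ReLU GNNs]{Exact oversmoothing rates for leaky ReLU graph neural networks with and without residual connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The vertex features of a deep graph neural network tend to become indistinguishable. Chen, Lin, Chen, Polyanskiy and Rigollet determined the exponential rate of this oversmoothing for linear networks with random weights, assuming in the residual case that the aggregation matrix is diagonalizable. We determine the rate for nonlinear networks, namely those with a leaky ReLU activation, at fixed width and for almost every input. Without residual connections, it is the second largest modulus of an eigenvalue of the aggregation matrix. With residual connections, it is given by Lyapunov exponents along the trajectory of a one-vertex network. We deduce that residual connections slow oversmoothing when the step size is small. For large step sizes and Gaussian weights they can accelerate it, on graphs where this is impossible for linear networks. We also remove the diagonalizability assumption from the linear theorem.
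\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A message-passing graph neural network (GNN) represents each vertex of a graph by a feature vector, and every layer mixes this vector with those of the neighboring vertices \cite{KW17}. When many layers are stacked, the features of different vertices drift together and stop carrying useful information. This is known as \emph{oversmoothing} \cite{LHW18}. Residual connections are a standard remedy, and the question studied here is how much they help.

Let $x(t)=(x_1(t),\dots,x_n(t))\in\R^{d\times n}$ collect the features of the $n$ vertices at layer $t$. We compare the non-residual network
\begin{equation}\label{eq:nrs}\tag{\textsf{nrs}}
x(t+1)=W^{(t)}\sigma(x(t))P^\top
\end{equation}
with the residual network
\begin{equation}\label{eq:rs}\tag{\textsf{rs}}
x(t+1)=x(t)+\alpha W^{(t)}\sigma(x(t))P^\top .
\end{equation}
Here $P$ is a stochastic matrix supported on the edges of the graph, the $W^{(t)}\in\R^{d\times d}$ are random weights, the activation $\sigma$ acts entrywise, and $\alpha>0$ is a step size.

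\medskip
\paragraph{\textbf{Related work}}
Our starting point is the paper of Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLCPR25}. For $\sigma=\mathrm{Id}$ and i.i.d.\ weights, they compute the decay rate of a normalized similarity measure under \eqref{eq:nrs}. For \eqref{eq:rs} they prove a lower bound on the rate, with equality when $P$ is diagonalizable. They name nonlinear activations as the first open direction.

Known results for nonlinear networks are of a different kind. The upper bounds of \cite{OS20,CW20,WAWJ23} concern unnormalized measures and involve the norms of the weights, so they do not distinguish features that align from features that shrink. Zhang, Deidda, Higham and Tudisco \cite{ZDHT26} prove scale-invariant collapse for linear networks and for nonlinear networks with nonnegative weights and features. DeZoort and Hanin \cite{DH23} study residual ReLU networks whose step size decreases with the depth, and Scholkemper et al.\ \cite{SWJS25} study linearized networks with connections to the input layer. Epping et al.\ \cite{ERHS24} work at infinite width. Zhu et al.\ \cite{Zhu26} apply the master stability method of Pecora and Carroll \cite{PC98} to the linearization of a GNN at a synchronous equilibrium. For a single input vector and no residual connections, Kogler, Schwarz and Kittle \cite{KSK26} prove a law of large numbers for the logarithm of the norm in a random leaky ReLU network. We know of no earlier exact oversmoothing rate for a nonlinear GNN of finite width with weights of both signs.

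\medskip
\paragraph{\textbf{Our contribution}}
We take $\sigma$ to be a leaky ReLU of any slope in $(0,1)$, and any width $d\ge2$. Our class of weights contains the Gaussian and the Xavier uniform initializations. The matrix $P$ may be any invertible primitive stochastic matrix, so complex eigenvalues and Jordan blocks are allowed. It may also be singular if it is reversible; in that case we need Gaussian weights for \eqref{eq:rs}. Write $\lambda_*$ for the second largest modulus of an eigenvalue of $P$.
\begin{itemize}
\item \emph{Non-residual dynamics.} The nonlinear network has rate exactly $\lambda_*$ (Theorem~\ref{thm:nrs}).
\item \emph{Residual dynamics.} We give the exact rate of the nonlinear network for every $\alpha>0$ (Theorem~\ref{thm:rs}). This is our main result. For the linear network, the lower bound of \cite{CLCPR25} is an equality without any diagonalizability assumption (Theorem~\ref{thm:linear}).
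\item \emph{Comparison.} Residual connections slow oversmoothing for small $\alpha$, with an explicit threshold for Gaussian weights (Theorems~\ref{thm:small} and~\ref{thm:gauss}). For Gaussian weights, large $\alpha$ and a lazy random walk $P$, they strictly accelerate it (Theorem~\ref{thm:large}).
\end{itemize}

The main difficulty is that $\sigma$ couples the eigenspaces of $P$, and the input is not assumed to be close to a state with identical features. Several ideas in the proofs come from elsewhere. The splitting of the linearization into modes is that of \cite{PC98}. The sign symmetrization in Lemma~\ref{lem:sym} follows Hanin and Nica \cite{HN20}. The passage from local to global behavior, by accessibility and by averaged drift estimates, is modeled on the theory of stochastic persistence and extinction \cite{Ben18,FS24}. Lemma~\ref{lem:jordan} is a case of a classical fact about block triangular products \cite{FK83,Hen84}.

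\medskip
\paragraph{\textbf{Organization}}
Section~\ref{sec:main} contains the statements and Section~\ref{sec:proofs} the proofs. Section~\ref{sec:conclusion} lists what remains open.

\section{Main Results}\label{sec:main}

The rates are stated in Section~\ref{sec:rate} and compared in Section~\ref{sec:weights}. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm.

\subsection{Asymptotic oversmoothing rate}\label{sec:rate}

We measure oversmoothing as in \cite{CLCPR25}.

\begin{definition}[Oversmoothing rate]
For $x\in\R^{d\times n}\setminus\{0\}$, let
\[
\mu(x)=\frac{\sum_{i=1}^n|x_i-\bar x|^2}{\sum_{i=1}^n|x_i|^2},\qquad \bar x=\frac1n\sum_{i=1}^n x_i .
\]
A network has \emph{rate} $r$ if, with probability one, $\mu(x(t))^{1/2t}\to r$ for Lebesgue almost every $x(0)$.
\end{definition}

A smaller rate means faster oversmoothing. By Fubini's theorem, the two almost-everywhere quantifiers may be exchanged.

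\begin{assumption}[Activation function]\label{asp:sigma}
$\sigma(r)=\max\{r,ar\}$ for some $a\in(0,1)$.
\end{assumption}

For $y\in\R^d$, let $D(y)$ be the diagonal matrix whose $k$-th entry is $1$ if $y_k>0$ and $a$ otherwise. Thus $\sigma(y)=D(y)y$.

\begin{assumption}[Aggregation coefficients]\label{asp:P}
$n\ge2$, and $P\in\R^{n\times n}$ is nonnegative and primitive with $P\one=\one$.
\end{assumption}

Let $\pi$ be the stationary distribution of $P$, and put
\[
\Lambda=\spec(P)\setminus\{1\},\qquad \lambda_*=\max_{\lambda\in\Lambda}|\lambda|<1 .
\]
The matrix $P$ is \emph{reversible} if $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. This holds for mean aggregation on an undirected graph.

\begin{assumption}[Weight matrices]\label{asp:W}
$d\ge2$, and the entries of all the $W^{(t)}$ are i.i.d.\ with a finite first moment. They have a density that is even, bounded, and bounded below by a positive constant near $0$.
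\end{assumption}

The residual rate involves the following constants, which do not depend on the graph.

\begin{proposition}\label{prop:exponents}
Under Assumptions~\ref{asp:sigma} and~\ref{asp:W}, there are real numbers $\gs$ and $\gamma(\lambda)$, $\lambda\in\bC$, with the following property. Let $y(0)\in\R^d\setminus\{0\}$, $y(t+1)=y(t)+\alpha W^{(t)}\sigma(y(t))$ and $D_t=D(y(t))$. Then for each $\lambda$, almost surely,
\begin{gather*}
\lim_{t\to\infty}\frac1t\log|y(t)|=\gs,\\
\lim_{t\to\infty}\frac1t\log\big\|(I+\alpha\lambda W^{(t-1)}D_{t-1})\cdots(I+\alpha\lambda W^{(0)}D_0)\big\|=\gamma(\lambda).
\end{gather*}
\end{proposition}

Without residual connections, the nonlinearity has no effect on the rate.

\begin{theorem}[Rate of nonlinear non-residual GNNs]\label{thm:nrs}
Suppose that Assumptions~\ref{asp:sigma}--\ref{asp:W} hold and that $P$ is invertible or reversible. Then \eqref{eq:nrs} has rate $\lambda_*$.
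\end{theorem}

\begin{theorem}[Rate of nonlinear residual GNNs]\label{thm:rs}
Suppose that Assumptions~\ref{asp:sigma}--\ref{asp:W} hold. Suppose also that $P$ is invertible, or that $P$ is reversible and the weights are Gaussian. Then for every $\alpha>0$, \eqref{eq:rs} has rate
\begin{equation}\label{eq:rate}
\rrs=\min\Big\{1,\ \max_{\lambda\in\Lambda}e^{\gamma(\lambda)-\gs}\Big\}.
\end{equation}
\end{theorem}

The proofs also show that, whenever the rate is less than $1$, there is almost surely a layer after which all vertices have the same sign pattern as one another.

If one formally sets $a=1$, then $\gs=\gamma(1)$, and \eqref{eq:rate} becomes the lower bound of \cite[Theorem~2.5]{CLCPR25}. The next theorem shows that this bound is always attained in the setting of that paper. Independence of the layers is not needed.

\begin{theorem}[Rate of linear residual GNNs]\label{thm:linear}
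Let $\sigma=\mathrm{Id}$, let $P$ satisfy Assumption~\ref{asp:P}, and let $(W^{(t)})$ be stationary and ergodic with $\bE\log^+\|W^{(0)}\|<\infty$. Let $R(\beta)$ be the almost sure limit of $\|(I+\beta W^{(t-1)})\cdots(I+\beta W^{(0)})\|^{1/t}$. Then \eqref{eq:rs} has rate
\[
\frac{\max_{\lambda\in\Lambda}R(\alpha\lambda)}{\max_{\lambda\in\spec(P)}R(\alpha\lambda)},
\]
provided that the denominator is positive.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:nrs} cannot extend to the ReLU, $a=0$. In that case $x(t+2)=0$ as soon as all entries of $W^{(t)}$ are negative, and almost surely this happens for some $t$.
\end{remark}

\subsection{Weight matrices}\label{sec:weights}

Residual connections mitigate oversmoothing exactly when $\rrs>\lambda_*$. Whether they do depends on the scale of $\alpha W^{(t)}$. The hypotheses of Theorem~\ref{thm:rs} are in force throughout this subsection.

\subsubsection{Small step size}
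For every admissible law of the weights, a small step size helps.

\begin{theorem}\label{thm:small}
$\rrs\to1$ as $\alpha\to0$. In particular, $\rrs>\lambda_*$ for all sufficiently small $\alpha$.
\end{theorem}

\subsubsection{Ginibre ensemble}
Let the entries of $W^{(t)}$ have law $\mathcal N(0,\tau^2)$, and put $s=\alpha\tau$. Let $g$ be a standard Gaussian vector in $\R^d$, and define
\[
F(s)=\bE\log|e_1+sg| .
\]
The function $F$ is strictly increasing on $[0,\infty)$ by Lemma~\ref{lem:subharmonic} below.

\begin{theorem}\label{thm:gauss}
We have $\rrs\ge e^{-F(s)}\ge(1+ds^2)^{-1/2}$. Hence $\rrs>\lambda_*$ whenever $\lambda_*^2(1+ds^2)<1$. If $P$ has real spectrum, then
\[
e^{F(a\lambda_*s)-F(s)}\le \rrs\le e^{F(\lambda_*s)-F(as)} .
\]
\end{theorem}

For linear networks with Gaussian weights and real spectrum, the residual rate exceeds $\lambda_*$ for every $s$ \cite[Theorem~2.9]{CLCPR25}. That statement fails for every leaky ReLU and every width $d\geq 2$. Define
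\begin{equation}\label{eq:cstar}
c_*=-\Big\langle \bE\frac{D(g)^2g}{|\sigma(g)|^2},\ \bE\frac{g}{|\sigma(g)|}\Big\rangle .
\end{equation}

\begin{theorem}\label{thm:large}
The constant $c_*=c_*(a,d)$ is positive. If $P$ has real spectrum and $\lambda_*>0$, then as $s\to\infty$,
\[
\rrs=\begin{cases}
\lambda_*-c_*(1-\lambda_*)/s+o(1/s)&\text{if }-\lambda_*\notin\Lambda,\\[2pt]
\lambda_*+c_*(1+\lambda_*)/s+o(1/s)&\text{if }-\lambda_*\in\Lambda .
\end{cases}
\]
In the first case, \eqref{eq:rs} oversmooths strictly faster than \eqref{eq:nrs} for all large $s$.
\end{theorem}

The first case includes the lazy random walk on any connected undirected graph with at least three vertices, since its eigenvalues are nonnegative and its trace exceeds $1$.

\section{Proofs}\label{sec:proofs}

Until Section~\ref{sec:pf-weights}, we treat both networks as
\begin{equation}\label{eq:dyn}
x(t+1)=\eps x(t)+W^{(t)}h(x(t)),\qquad h(x)=\sigma(x)P^\top,\qquad \eps\in\{0,1\}.
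\end{equation}
When $\eps=1$, the step size is absorbed into the weights, which preserves Assumption~\ref{asp:W}. We write $W$ for a copy of $W^{(0)}$, $\cF_t$ for the $\sigma$-field generated by $W^{(0)},\dots,W^{(t-1)}$, and $\bP_x$ for the law of the process started at $x$. The dynamics commute with multiplication by positive scalars, so $\hat x(t)=x(t)/|x(t)|$ is a Markov chain under Assumption~\ref{asp:W}. Rows of a matrix in $\R^{d\times n}$ are regarded as vectors in $\R^n$. Put
\[
\tilde x=x-x\pi\one^\top,\qquad \rho(x)=|\tilde x|/|x| .
\]
The seminorms $|\tilde x|$ and $|x-\bar x\one^\top|$ have the same kernel and are therefore equivalent. So we may replace $\mu^{1/2}$ by $\rho$ when computing rates.

\subsection{Preliminaries on products of random matrices}

We use the Furstenberg--Kesten theorem and the multiplicative ergodic theorem in the following form; see \cite[Chapter~3]{Arn98}.

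\begin{theorem}\label{thm:met}
Let $(A_t)$ be a stationary ergodic sequence of real or complex square matrices with $\bE\log^+\|A_0\|<\infty$, and put $M_t=A_{t-1}\cdots A_0$. Then $t^{-1}\log\|M_t\|$ converges almost surely to the top exponent
\[
L=\inf_{t\ge1}t^{-1}\bE\log\|M_t\|\in[-\infty,\infty).
\]
Almost surely, $\lim t^{-1}\log|M_tv|$ exists for every $v$, and it equals $L$ for all $v$ outside a proper random subspace.
\end{theorem}

\begin{lemma}\label{lem:jordan}
Let $(B_t)$ be a stationary ergodic sequence in $\R^{d\times d}$ with $\bE\log^+\|B_0\|<\infty$. For $Q\in\bC^{m\times m}$, let $L(Q)$ be the top exponent of the maps $\zeta\mapsto\eps\zeta+B_t\zeta Q$ on $\bC^{d\times m}$. Then $L(Q)=\max_{\lambda\in\spec(Q)}L(\lambda)$.
\end{lemma}

\begin{proof}
If $\varphi^\top Q=\lambda\varphi^\top$ with $\varphi\ne0$, then restricting to matrices $\zeta=z\varphi^\top$ gives $L(Q)\ge L(\lambda)$.

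For the other inequality, note that $\bE\log\|M_t\|$ is upper semicontinuous in $Q$ by Fatou's lemma. Hence so is the infimum $L$. Also, $L$ is invariant under conjugation of $Q$. Rescaling a Jordan basis shows that the diagonal matrix $Q_0$ of eigenvalues of $Q$ is a limit of conjugates of $Q$. Therefore $L(Q)\le L(Q_0)=\max_\lambda L(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Both $x(t)$ and $\tilde x(t)$ evolve by the maps $\zeta\mapsto\zeta+\alpha W^{(t)}\zeta P^\top$. The rows of $\tilde x$ range over $\pi^\perp$, on which $P$ has spectrum $\Lambda$. By Theorem~\ref{thm:met} and Lemma~\ref{lem:jordan}, almost surely and for all $x(0)$ outside two proper subspaces,
\[
|x(t)|^{1/t}\to\max_{\lambda\in\spec(P)}R(\alpha\lambda),\qquad |\tilde x(t)|^{1/t}\to\max_{\lambda\in\Lambda}R(\alpha\lambda).\qedhere
\]
\end{proof}

From now on, Assumptions~\ref{asp:sigma}--\ref{asp:W} hold. We record two facts about a single weight matrix.

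\begin{lemma}\label{lem:ball}
There is a constant $C$, depending only on the law of $W$, such that the following hold for all $r>0$.
\begin{itemize}
\item[(i)] For $v\in\R^d\setminus\{0\}$, $b\in\R$ and $k\le d$, we have $\bP(|b+(Wv)_k|\le r|v|)\le Cr$.
\item[(ii)] Let $N$ be a seminorm on a real vector space, let $A(W)=A_0+\sum_{k,l}W_{kl}A_{kl}$, and suppose that $\bar N=\max_{k,l}\{N(A_0),N(A_{kl})\}>0$. Then $\bP(N(A(W))\le r\bar N)\le C\sqrt r$, and $\log(N(A(W))/\bar N)$ has second moment at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), choose $l$ with $|v_l|\ge|v|/\sqrt d$ and condition on all entries except $W_{kl}$.

For (ii), we may assume $r\le1/2$. Suppose that $N(A_{kl})\ge\sqrt r\bar N$ for some $k,l$, and condition on the other entries. The values of $W_{kl}$ for which $N(A(W))\le r\bar N$ form a set of diameter at most $2\sqrt r$. If there is no such pair $k,l$, then $\bar N=N(A_0)$, the event forces $\sqrt r\sum|W_{kl}|\ge1/2$, and Markov's inequality applies. The moment bound follows, because also $N(A(W))\le\bar N(1+\sum|W_{kl}|)$.
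\end{proof}

\begin{lemma}\label{lem:subharmonic}
Let $G$ be a $d\times d$ standard Gaussian matrix, $d\ge2$, and let $b,v\in\R^{d\times m}$ be nonzero. Then $s\mapsto\bE\log|b+sGv|$ is strictly increasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $\eta>0$, the Laplacian of $X\mapsto\frac12\log(|b+Xv|^2+\eta)$ on $\R^{d\times d}$ equals
\[
\frac{d|v|^2}{|b+Xv|^2+\eta}-\frac{2|(b+Xv)v^\top|^2}{(|b+Xv|^2+\eta)^2}\ \ge\ 0 .
\]
Letting $\eta\downarrow0$, we see that the mean $m(R)$ of $\log|b+Xv|$ over the sphere $|X|=R$ is nondecreasing in $R$. The function in the lemma is $\bE\,m(s|G|)$. By Lemma~\ref{lem:ball}(ii) it tends to infinity with $s$, so $m$ is not constant on $(0,\infty)$. Since $|G|$ has a positive density on $(0,\infty)$, the function is strictly increasing.
\end{proof}

\subsection{Preliminaries on the linearized network}

For $y(0)\ne0$ and $\zeta(0)\pi=0$, the \emph{linearized network} is
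\begin{equation}\label{eq:lin}
y(t+1)=\eps y(t)+W^{(t)}D_ty(t),\qquad \zeta(t+1)=\eps\zeta(t)+W^{(t)}D_t\zeta(t)P^\top,
\end{equation}
where $D_t=D(y(t))$. To start it from a state $x$ means to take $(y,\zeta)=(x\pi,\tilde x)$.

Call $x$ \emph{coherent} if $|\tilde x|<\min_k|(x\pi)_k|$. All columns of a coherent $x$ have the same signs as $x\pi$, so $\sigma(x)=D(x\pi)x$. Hence one step of \eqref{eq:dyn} from a coherent state agrees exactly with one step of \eqref{eq:lin}, through $x=y\one^\top+\zeta$.

Define
\[
\Phi_\lambda(t_0,t)=(\eps I+\lambda W^{(t-1)}D_{t-1})\cdots(\eps I+\lambda W^{(t_0)}D_{t_0}).
\]
If $P^\top\psi=\lambda\psi$, then $\zeta(t)\psi=\Phi_\lambda(t_0,t)\zeta(t_0)\psi$.

\begin{lemma}\label{lem:sphere}
Equip $\bS^{d-1}$ with its surface measure.
\begin{itemize}
\item[(i)] Let $u'$ be the direction of $\eps u+Wv$, where $|u|=1$ and $a/2\le|v|\le2$. The law of $u'$ is absolutely continuous. If $f_j:\bS^{d-1}\to[0,1]$ tend to $0$ almost everywhere, then $\bE f_j(u')\to0$ uniformly in $u$ and $v$.
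\item[(ii)] The Markov chain $u(t)=y(t)/|y(t)|$ has a unique invariant law $\nu$, and $\nu$ is equivalent to surface measure.
\end{itemize}
\end{lemma}

\begin{proof}
The coordinates of $Wv$ are independent, and their densities are uniformly bounded by Lemma~\ref{lem:ball}(i). So for every Borel set $E\subset\bS^{d-1}$ and every $R>0$,
\[
\bP(u'\in E)\le\bP(\|W\|>R)+C(1+2R)^d\,\mathrm{area}(E).
\]
This gives (i).

The law of each row of $W$ dominates a multiple of Lebesgue measure on a ball around $0$. Hence the density of $Wv$ is bounded below on a fixed neighborhood of $0$, uniformly in $v$. Since $a\le|\sigma(u)|\le1$, the transition law from $u$ dominates a fixed multiple of surface measure on a cap of fixed radius around $u$. The sphere is connected, so some iterate of the kernel dominates a fixed multiple of surface measure on the whole sphere. Doeblin's theorem and (i) give (ii).
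\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponents}]
We argue for both values of $\eps$. If $u(0)\sim\nu$, then $(u(t),W^{(t)})$ is a stationary Markov chain with a unique invariant law, so it is ergodic. The increments $\log|\eps u(t)+W^{(t)}\sigma(u(t))|$ of $\log|y(t)|$ are integrable by Lemma~\ref{lem:ball}(ii). Birkhoff's theorem gives $\gs$, and Theorem~\ref{thm:met} gives the top exponent $\gamma(\lambda)$ of $\Phi_\lambda(0,t)$. If $\eps=1$, then $\gamma(\lambda)>-\infty$ by Lemma~\ref{lem:ball}(ii).

For an arbitrary $y(0)\neq0$, the law of $u(1)$ is absolutely continuous with respect to $\nu$. The first factor of $\Phi_\lambda(0,t)$ is almost surely invertible, except in the trivial case $\eps=\lambda=0$. So the same limits hold.
\end{proof}

For $\eps=0$, the existence of $\gs$ is the law of large numbers of \cite{KSK26}. We will use three further facts, valid for every $y(0)\neq0$.

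First, Lemma~\ref{lem:sphere}(i) and the Markov property show that
\begin{equation}\label{eq:uniform}
\frac1t\log\frac{|y(t)|}{|y(0)|}\to\gs\quad\text{and}\quad\frac1t\log\|\Phi_\lambda(2,t)\|\to\gamma(\lambda)
\end{equation}
in probability, uniformly in $y(0)$.

Second, Lemma~\ref{lem:ball}(i) gives $\bP(\min_k|y_k(t+1)|\le t^{-2}|y(t)|)\le Ct^{-2}$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:mincoord}
\frac1t\log\min_k|y_k(t)|\to\gs\quad\text{a.s.}
\end{equation}

Third, let $V\subset\pi^\perp$ be $P$-invariant, and let $\Psi_V(t)$ be the map $\zeta(0)\mapsto\zeta(t)$ on matrices with rows in $V$. Lemma~\ref{lem:jordan} with $B_t=W^{(t)}D_t$ gives
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}\frac1t\log\|\Psi_V(t)\|\le\max_{\lambda\in\spec(P|_V)}\gamma(\lambda)\quad\text{a.s.}
\end{equation}

We will start the linearized network from states produced by the nonlinear one, and these need not be generic. The next two lemmas therefore show that \emph{every} fixed vector grows at the top rate.

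\begin{lemma}\label{lem:sym}
Let $\eps=0$. Then $\gamma(\lambda)=\gs+\log|\lambda|$. For all $y(0)\ne0$ and $z\in\bC^d\setminus\{0\}$, almost surely $t^{-1}\log|\Phi_\lambda(0,t)z|\to\gamma(\lambda)$.
\end{lemma}

\begin{proof}
Since $\Phi_\lambda(0,t)=\lambda^t\Phi_1(0,t)$, it suffices to treat $\lambda=1$ and real $z$. For $t\ge1$, let $S_t$ be the diagonal matrix of signs of $y(t)$, and let $E_t$ be uniform diagonal sign matrices, independent of each other and of the weights. Put $S_0=E_0=I$ and
\[
U_t=E_{t+1}S_{t+1}W^{(t)}S_tE_t .
\]
Condition on $\cF_t$ and $E_1,\dots,E_t$. Replacing $W^{(t)}$ by $EW^{(t)}$, for a fixed sign matrix $E$, preserves its law, multiplies $S_{t+1}$ by $E$, and leaves $S_{t+1}W^{(t)}$ unchanged. So $S_{t+1}$ is uniform and independent of $S_{t+1}W^{(t)}$. It follows that $U_t$ has the law of $W$ and is independent of $S_{t+1}$. Thus $U_0,S_1,U_1,S_2,\dots$ are independent.

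Diagonal matrices commute, so
\[
|\Phi_1(0,t)z|=|(U_{t-1}D_{t-1})\cdots(U_1D_1)\,U_0D_0z| .
\]
For $t\ge1$, $D_t$ is a function of $S_t$, so the matrices $U_tD_t$ are i.i.d. The vector $U_0D_0z$ is independent of them and has a density. By Theorem~\ref{thm:met}, it almost surely grows at their top exponent, which does not depend on $z$. Taking $z=y(0)$ identifies this exponent as $\gs$. Letting $z$ run through a basis identifies it as $\gamma(1)$.
\end{proof}

\begin{lemma}\label{lem:every}
Let $\eps=1$ and $\lambda\ne1$. For all $y(0)\ne0$ and all unit vectors $z\in\bC^d$, almost surely $t^{-1}\log|\Phi_\lambda(0,t)z|\to\gamma(\lambda)$. The convergence in probability is uniform in $y(0)$ and $z$.
\end{lemma}

\begin{proof}
The case $\lambda=0$ is trivial. Let $\lambda\ne0$, normalize $y=y(0)$ to length one, and put $z(t)=\Phi_\lambda(0,t)z$.

\emph{The first layer separates $z$ from $y$.} For a diagonal matrix $D$ with entries in $\{a,1\}$, consider the polynomial
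\[
W\mapsto(y+WDy)\wedge(z+\lambda WDz).
\]
Its value at $W=0$ is $y\wedge z$. If $z=cy$, it equals $c(\lambda-1)\,y\wedge WDy$. As $d\ge2$, it is never the zero polynomial, so it is almost surely nonzero. The parameters $(y,z,D)$ range over a compact set. Hence $\bP(|y(1)\wedge z(1)|\le r)\to0$ uniformly as $r\to0$; otherwise Fatou's lemma would give a limiting parameter at which the polynomial vanishes with positive probability. Put $p=D_1y(1)$ and $q=D_1z(1)$. Then
\[
\dist(q,\bC p)\ge a\,|y(1)\wedge z(1)|/|y(1)|,
\]
which is bounded away from $0$ in probability, uniformly in $y$ and $z$.

\emph{The second layer moves $z$ independently of $y$.} Fix $t>2$. Condition on all weights except $W=W^{(1)}$, and suppose that $\dist(q,\bC p)\ge c>0$. Considering the real and imaginary parts of $q$, we find a real unit vector $v\perp p$ with $|v^\top q|\ge c/\sqrt2$. We have
\[
y(2)=y(1)+Wp,\qquad z(2)=z(1)+\lambda Wq .
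\]
The matrix $M=\Phi_\lambda(2,t)$ depends on $W$ only through $Wp$. By the singular value decomposition, there is a unit vector $\ell\in\bC^d$, a measurable function of $Wp$, such that $|Mw|\ge\|M\|\,|\ell^\top w|$ for all $w$.

Along a line $\theta\mapsto W+\theta e_kv^\top$, the vector $\ell$ is constant, and $\ell^\top z(2)$ is affine in $\theta$ with slope $\lambda\ell_kv^\top q$. By Fubini's theorem, the set
\[
\{W:\ |W|\le R,\ |\ell_k|\ge d^{-1/2},\ |\ell^\top z(2)|\le r\}
\]
has Lebesgue measure at most $C_R\,r/(c|\lambda|)$. Sum over $k$, and recall that $W$ has a bounded density. Taking $c$ small, then $R$ large, then $r$ small, we obtain
\[
\lim_{r\to0}\ \sup_{t,y,z}\ \bP\big(|z(t)|<r\|\Phi_\lambda(2,t)\|\big)=0 .
\]
Also $|z(t)|\le\|\Phi_\lambda(2,t)\|\,|z(2)|$. The uniform convergence in probability now follows from \eqref{eq:uniform}. The almost sure limit exists by Theorem~\ref{thm:met}, since the law of $u(2)$ is absolutely continuous with respect to $\nu$. It must equal the limit in probability.
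\end{proof}

\subsection{Preliminaries on the nonlinear network}

In this subsection we assume the hypotheses of Theorem~\ref{thm:nrs} if $\eps=0$, and those of Theorem~\ref{thm:rs} if $\eps=1$.

States with $h(x)=0$ do not feel the weights, and we first show that the process stays away from them. Let $\cX$ be the space of matrices whose rows lie in $\Ran P$. Note that $Wh(x)\in\cX$ for all $x$ and $W$.

\begin{lemma}\label{lem:range}
\leavevmode
\begin{itemize}
\item[(i)] There is $c>0$ such that $|h(x)-h(x')|\ge c|x-x'|$ whenever $x-x'\in\cX$. In particular, $h\ne0$ on $\cX\setminus\{0\}$.
\item[(ii)] If $h(x(0))\ne0$, then almost surely $x(t)\ne0$ for all $t$, and $\dist(\hat x(t),\cX)\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is clear if $P$ is invertible. If $P$ is reversible, it is self-adjoint for $\langle p,p'\rangle_\pi=\sum_i\pi_ip_ip_i'$. Let $p$ and $p'$ be corresponding rows of $x$ and $x'$, and write $p-p'=Pw$ with $|w|_\pi\le C|p-p'|_\pi$. Then
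\[
a|p-p'|_\pi^2\le\langle p-p',\sigma(p)-\sigma(p')\rangle_\pi=\langle w,P\sigma(p)-P\sigma(p')\rangle_\pi ,
\]
and the Cauchy--Schwarz inequality gives the claim.

(ii) If $\eps=0$, then (i) and the invertibility of the weights give $x(t)\in\cX\setminus\{0\}$ for $t\ge1$. If $\eps=1$, then $x(t)\neq0$ by Lemma~\ref{lem:ball}(ii), and there is nothing more to prove when $P$ is invertible.

In the remaining case, $P$ is reversible and the weights are Gaussian. For each row $p(0)$ of $x(0)$, minimize the coercive $C^1$ function $\frac12\langle p,\sigma(p)\rangle_\pi$ over $p(0)+\Ran P$. At a minimizer, $\sigma(p)$ is $\pi$-orthogonal to $\Ran P$, so $P\sigma(p)=0$. This yields $x^*\in x(0)+\cX$ with $h(x^*)=0$.

The matrices $b(t)=x(t)-x^*\in\cX$ satisfy $b(0)\ne0$ and
\[
b(t+1)=b(t)+W^{(t)}h(x(t)),\qquad c|b(t)|\le|h(x(t))|\le\|P\|\,|b(t)| .
\]
On the compact set where $|b|=1$ and $c\le|v|\le\|P\|$, the function $\bE\log|b+Wv|$ is positive by Lemma~\ref{lem:subharmonic}. It is continuous by the moment bound of Lemma~\ref{lem:ball}(ii). So the increments of $\log|b(t)|$ have conditional means bounded below by a positive constant, and they have bounded second moments. By the strong law for martingales, $|b(t)|\to\infty$. Since $\dist(x(t),\cX)$ is constant, the claim follows.
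\end{proof}

\begin{lemma}\label{lem:access}
Let $h(x)\ne0$ and $\delta>0$. There are $t\ge1$ and $c>0$ such that $\bP_{x'}(\rho(x(t))<\delta)\ge c$ for all $x'$ near $x$.
\end{lemma}

\begin{proof}
By continuity and Assumption~\ref{asp:W}, it suffices to steer $x$ into the open set $\{x\neq0,\ \rho(x)<\delta\}$ using weights with arbitrarily small entries. Let $p_1,\dots,p_d$ be the current rows, and put $h_k=P\sigma(p_k)$. Note that
\[
\pi^\top h_k=\pi^\top\sigma(p_k)\ge\pi^\top p_k .
\]
Choose $l$ with $h_l\ne0$, and choose $k\ne l$. Since $\sigma(r)+\sigma(-r)=(1-a)|r|$, one of the two numbers $\pi^\top\sigma(\pm h_l)$ is positive.

We first make every $\pi^\top p_j$ positive. Let $\eps=1$. Repeated use of small multiples of $e_ke_l^\top$ adds any real multiple of $h_l$ to $p_k$ and leaves the other rows unchanged. A large multiple of the right sign gives $\pi^\top h_k>0$. Adding large multiples of $h_k$ to the other rows gives $\pi^\top p_j>0$ for all $j\ne k$. Now $\pi^\top h_l>0$, and adding a large multiple of $h_l$ to $p_k$ gives $\pi^\top p_k>0$. If $\eps=0$, two layers suffice: use $\pm\theta e_ke_l^\top$ and then $\theta\sum_je_je_k^\top$, with $\theta>0$ small.

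Next use the weight $\theta I$ repeatedly. Each row evolves by
\[
p\mapsto\eps p+\theta P\sigma(p)\ge(\eps I+\theta P)p\quad\text{entrywise}.
\]
The matrix $\eps I+\theta P$ is nonnegative, and $(\eps+\theta)^{-t}(\eps I+\theta P)^t\to\one\pi^\top$. So all entries become positive after finitely many layers. From then on the inequality is an equality, and $\rho(x(t))\to0$.
\end{proof}

A state with small $\rho(x)$ need not be coherent, because $x\pi$ may have a small coordinate. One layer repairs this with high probability. Normalize $|x\pi|=1$. If $\rho(x)$ is small, then $|\sigma(x)-\sigma(x\pi)\one^\top|\le|\tilde x|\le2\sqrt n\,\rho(x)$. Therefore, starting from $x$,
\begin{equation}\label{eq:first}
\begin{gathered}
x(1)\pi=\eps x\pi+W^{(0)}v,\quad\text{where } v=\sigma(x)\pi\text{ and } a/2\le|v|\le2,\\
|\tilde x(1)|\le C(1+\|W^{(0)}\|)\rho(x).
\end{gathered}
\end{equation}

Split $\Lambda$ into $\Lambda_-=\{\lambda\in\Lambda:\gamma(\lambda)<\gs\}$ and $\Lambda_+=\Lambda\setminus\Lambda_-$. Both sets are closed under complex conjugation. They give a decomposition $\R^n=\R\one\oplus V_-\oplus V_+$ into spectral subspaces of $P$. Let $x_+$ be the component of $x$ with rows in $V_+$.

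\begin{proposition}\label{prop:lock}
Suppose that $h(x(0))\ne0$ and that, almost surely, $x_+(t)=0$ for all $t$. Then, almost surely, $x(t)$ is coherent for all large $t$, and $\rho(x(t))\to0$.
\end{proposition}

\begin{proof}
Let $A$ be the event that $x(t)$ is coherent for all large $t$. We first find $\delta>0$ such that, for every $t$,
\begin{equation}\label{eq:trap}
\bP(A\mid\cF_t)\ge\tfrac12\quad\text{a.s. on }\{\rho(x(t))<\delta\}.
\end{equation}
For the linearized network with $|y(0)|=1$, put
\[
K=\sup_{j\ge0}\frac{\|\Psi_{V_-}(j)\|}{\min_k|y_k(j)|}.
\]
By \eqref{eq:mincoord} and \eqref{eq:upper}, $K$ is almost surely finite whenever $y(0)$ has no zero coordinate. Let $K'$ be this quantity computed from the direction of $x(t+1)\pi$ and the weights $W^{(t+1)},W^{(t+2)},\dots$. By \eqref{eq:first} and Lemma~\ref{lem:sphere}(i), the conditional law of $K'$ given $\cF_t$ is tight, uniformly over states $x(t)$ with small $\rho$. By \eqref{eq:first} and Lemma~\ref{lem:ball}(i), $|\tilde x(t+1)|/|x(t+1)\pi|$ tends to $0$ in conditional probability, uniformly as $\rho(x(t))\to0$. So for small $\delta$, the inequality
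\[
K'\,|\tilde x(t+1)|<|x(t+1)\pi|
\]
has conditional probability at least $1/2$. The rows of $\tilde x(t+1)$ lie in $V_-$. When the inequality holds, induction therefore shows that $x(t+1),x(t+2),\dots$ are coherent and follow \eqref{eq:lin}. This proves \eqref{eq:trap}.

By Lemma~\ref{lem:range}(i), Lemma~\ref{lem:access} applies at every point of the unit sphere of $\cX$. Finitely many of the resulting neighborhoods cover this sphere. By Lemma~\ref{lem:range}(ii), $\hat x(t)$ eventually stays in their union. With \eqref{eq:trap}, this gives $c>0$ such that almost surely $\bP(A\mid\cF_t)\ge c$ for all large $t$. L\'evy's zero--one law yields $\bP(A)=1$.

Finally, for each deterministic $t_0$ with $x(t_0)\pi\neq0$, apply \eqref{eq:mincoord} and \eqref{eq:upper}, conditionally on $\cF_{t_0}$, to the linearized network started from $x(t_0)$. They give $|\zeta(t)|/|y(t)|\to0$. On $A$, one of these countably many networks coincides with the nonlinear one. Hence $\rho(x(t))\to0$.
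\end{proof}

\subsection{Proofs of Theorems~\ref{thm:nrs} and~\ref{thm:rs}}

The map $\sigma$ is a bi-Lipschitz bijection of $\R^{d\times n}$, so $h(x(0))\ne0$ for almost every $x(0)$. We consider only such inputs. We must show that
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\frac1t\log\rho(x(t))=\min\Big\{0,\ \max_{\lambda\in\Lambda}\gamma(\lambda)-\gs\Big\}\quad\text{a.s.}
\end{equation}
For $\eps=0$, Lemma~\ref{lem:sym} shows that $\Lambda_+$ is empty and that the right side is $\log\lambda_*$.

\subsubsection{The case $\Lambda_+=\emptyset$}
Here $x_+=0$ for all $x$, so Proposition~\ref{prop:lock} applies. Almost surely the process follows the linearized network started from $x(t_0)$, for some $t_0$. As in the last proof, any almost sure statement about the linearized network may be used for all $t_0$ at once. Thus $t^{-1}\log|x(t)|\to\gs$, and \eqref{eq:upper} gives the upper bound in \eqref{eq:goal}. This finishes the proof if $\eps=0$ and $\lambda_*=0$.

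Otherwise, let $\lambda$ maximize $\gamma$ on $\Lambda$, and let $\psi\ne0$ satisfy $P^\top\psi=\lambda\psi$. Then $\one^\top\psi=0$, so
\[
\tilde x(t)\psi=x(t)\psi=\Phi_\lambda(t_0,t)\,x(t_0)\psi\qquad(t\ge t_0).
\]
By Lemmas~\ref{lem:sym} and~\ref{lem:every}, the lower bound follows once we know that, for almost every $x(0)$, almost surely $x(t)\psi\neq0$ for all $t$.

If $\eps=1$, this holds whenever $x(0)\psi\ne0$, by Lemma~\ref{lem:ball}(ii) with $N(x)=|x\psi|$.

If $\eps=0$, then $\lambda\ne0$, so $\{x\in\cX:x\psi=0\}$ is a proper subspace of $\cX$. Fix invertible weights. The first layer is a bi-Lipschitz bijection followed by a linear surjection onto $\cX$. Each later layer maps $\cX$ into itself and has a Lipschitz inverse on its image, by Lemma~\ref{lem:range}(i). Under each of these maps, the preimage of a null set in $\cX$ is null. So $x(t)\psi\ne0$ for almost every $x(0)$, and Fubini's theorem completes the argument. In particular, Theorem~\ref{thm:nrs} is proved.

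\subsubsection{The case $\Lambda_+\neq\emptyset$}
Now $\eps=1$, and we may assume $x_+(0)\ne0$. Since $\rho$ is bounded, it suffices to prove that $\liminf t^{-1}\log\rho(x(t))\ge0$.

Let $N$ be a seminorm equivalent to $x\mapsto|x_+|$, and put
\[
q(x)=\log\frac{N(x)}{|x|},\qquad q_t=q(x(t)).
\]
Then $\log\rho(x)-q(x)$ is bounded below. Write $\xi^-=\max\{-\xi,0\}$. By Lemma~\ref{lem:ball}(ii), every $q_t$ is almost surely finite, and
\begin{equation}\label{eq:crude}
\big(\bE_x[((q_t-q_0)^-)^2]\big)^{1/2}\le C_0t\qquad\text{whenever }x_+\ne0 .
\end{equation}
The constant $C_0$ \emph{does not depend on $N$}. Fix $\eta\in(0,1)$, and put $C_1=1+2C_0$. We will choose $N$ so that $\liminf q_t/t\ge-C_1\eta$ almost surely. Letting $\eta\to0$ then proves \eqref{eq:goal}.

\medskip
\emph{Step 1: drift when $\rho$ is small.} We claim that there are $T$, $N$ and $\delta>0$ such that
\begin{equation}\label{eq:step1}
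\bE_x(q_T-q_0)^-\le(1+C_0)\eta T\qquad\text{if }\rho(x)<\delta\text{ and }x_+\neq0 .
\end{equation}
By \eqref{eq:crude} and the Cauchy--Schwarz inequality, it is enough to show that $\bP_x(q_T-q_0<-\eta T)\le\eta^2$.

Given $\theta\in(0,1]$, rescale a Jordan basis of the generalized eigenspaces of $P^\top$ for $\Lambda_+$ so that
\[
P^\top\psi_j=\lambda_j\psi_j+\theta_j\psi_{j-1},\qquad\theta_j\in\{0,\theta\},
\]
and let $N(x)=\max_j|x\psi_j|$. Normalize $|x\pi|=1$. Let $(y(t),\zeta(t))_{t\ge1}$ be the linearized network started from $x(1)$, and let $j$ be the first index with $|x(1)\psi_j|=N(x(1))$. We choose $T$, $\theta$ and $\delta$ in this order.

By \eqref{eq:crude}, Lemma~\ref{lem:every} and \eqref{eq:uniform}, there is a $T$, independent of $\theta$, with $\log(4\sqrt n)\le\eta T/4$ and such that, with probability at least $1-\eta^2/3$,
\begin{gather*}
q_1-q_0\ge-\eta T/4,\qquad |y(T)|\le e^{(\gs+\eta/4)T}|y(1)|,\\
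|\Phi_{\lambda_j}(1,T)x(1)\psi_j|\ge e^{(\gs-\eta/4)T}N(x(1)).
\end{gather*}

Expanding the linearized dynamics in powers of $\theta$ gives
\[
|\zeta(T)\psi_j-\Phi_{\lambda_j}(1,T)x(1)\psi_j|\le\theta N(x(1))\prod_{t=1}^{T-1}(1+2\|W^{(t)}\|).
\]
Choose $\theta$ so that the right side is at most $\frac12e^{(\gs-\eta/4)T}N(x(1))$ with probability at least $1-\eta^2/3$.

As $\rho(x)\to0$, \eqref{eq:first} shows that $\max_{1\le t\le T}|\zeta(t)|\to0$ in probability. By \eqref{eq:first} and Lemma~\ref{lem:ball}(i), $\min_{1\le t\le T}\min_k|y_k(t)|$ stays bounded away from $0$ in probability. Both statements are uniform in $x$. So for small $\delta$, with probability at least $1-\eta^2/3$, the states $x(1),\dots,x(T)$ are coherent and follow \eqref{eq:lin}. In that case $|x(T)|\le2\sqrt n|y(T)|$, and always $|x(1)|\ge|y(1)|$.

On the intersection of the three events,
\[
q_T-q_0\ge-3\eta T/4-\log(4\sqrt n)\ge-\eta T .
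\]
This proves \eqref{eq:step1}.

\medskip
\emph{Step 2: drift when $x_+$ is small.} Let $\cK=\{x\in\cX:|x|=1,\ x_+=0\}$. We claim that every $x^0\in\cK$ has an open neighborhood $O$ in the unit sphere, with an integer $T_O\ge1$ and a number $M_O\ge0$, such that
\begin{equation}\label{eq:step2}
\bE_x\min\{q_{T_O}-q_0,\ M_O\}\ge-C_1\eta T_O\qquad\text{if }x\in O\text{ and }x_+\ne0 .
\end{equation}
There are two cases: either the nonlinearity can create a component in $V_+$ from $x^0$, or it cannot.

Suppose that $\bP_{x^0}(x_+(t)\ne0)>0$ for some $t$. By continuity, there are $K,c>0$ such that $\bP_x(q_t>-K)\ge c$ for all $x$ near $x^0$. Put $T_O=t$ and $M_O=C_0t/c$. Since $N(x^0)=0$, we may shrink the neighborhood so that $q\le-K-M_O$ on it. By \eqref{eq:crude}, the left side of \eqref{eq:step2} is then at least $cM_O-C_0t=0$.

Otherwise Proposition~\ref{prop:lock} applies to $x^0$, and $\rho(x(t))\to0$ almost surely under $\bP_{x^0}$. For large $m$, the inequality
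\[
\sum_{i=0}^{m-1}\bP_x\big(\rho(x(iT))\ge\delta\big)<\eta m
\]
thus holds at $x=x^0$. The left side is upper semicontinuous in $x$, so the inequality holds on a neighborhood $O$. Cut $[0,mT]$ into $m$ blocks of length $T$. Apply \eqref{eq:step1} to the blocks that start with $\rho<\delta$, and \eqref{eq:crude} to the others. This gives
\[
\bE_x(q_{mT}-q_0)^-\le m(1+C_0)\eta T+\eta m\,C_0T=C_1\eta\, mT,
\]
which is \eqref{eq:step2} with $T_O=mT$ and $M_O=0$.

\medskip
\emph{Step 3: summing the drift.} Cover $\cK$ by finitely many of these neighborhoods $O_i$, and let $M=\max_iM_{O_i}$. Almost surely there is a finite $K_0\ge|q_0|$ such that $q_t\ge-K_0$ whenever $\hat x(t)\notin\bigcup_iO_i$. Indeed, otherwise Lemma~\ref{lem:range}(ii) would give a subsequence of $\hat x(t)$ that converges to a point of $\cK$ from outside this open set.

Define stopping times by $t_0=0$ and the following rule. If $\hat x(t_j)\in\bigcup_iO_i$, call $j$ \emph{inner} and put $t_{j+1}=t_j+T_{O_i}$, where $i$ is the first index with $\hat x(t_j)\in O_i$. Otherwise put $t_{j+1}=t_j+1$. Let $\Delta_j=q_{t_{j+1}}-q_{t_j}$ and
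\[
S_J=\sum_{j<J,\ j\text{ inner}}\Big(\min\{\Delta_j,M\}-\bE\big[\min\{\Delta_j,M\}\mid\cF_{t_j}\big]\Big).
\]
By \eqref{eq:crude}, this martingale has increments with bounded second moments, so $S_J=o(J)$ almost surely. By \eqref{eq:crude} and the Borel--Cantelli lemma, also $(q_{t+1}-q_t)^-=o(t)$ almost surely.

Now sum the increments after the last non-inner index below $J$, or from $0$ if there is none. By \eqref{eq:step2},
\[
q_{t_J}\ge-K_0-\max_{j<J}\Delta_j^--2\max_{j\le J}|S_j|-C_1\eta\, t_J=-C_1\eta\, t_J-o(t_J).
\]
The gaps $t_{j+1}-t_j$ are bounded, so $\liminf q_t/t\ge-C_1\eta$. This completes the proof of Theorem~\ref{thm:rs}.\qed

\subsection{Proofs for Section~\ref{sec:weights}}\label{sec:pf-weights}

We now write the step size explicitly again.

\subsubsection{Proofs of Theorems~\ref{thm:small} and~\ref{thm:gauss}}
For $\lambda\in\Lambda$ and a unit vector $z$, put $z(t)=\Phi_\lambda(0,t)z$. The increments of $\log|y(t)|$ and $\log|z(t)|$ are bounded in $L^2$ by Lemma~\ref{lem:ball}(ii). So Proposition~\ref{prop:exponents} and Lemma~\ref{lem:every} give
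\begin{equation}\label{eq:mean}
\gs=\lim_{t\to\infty}\frac1t\bE\log|y(t)|,\qquad\gamma(\lambda)=\lim_{t\to\infty}\frac1t\bE\log|z(t)| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By \eqref{eq:mean},
\[
\gs\le\bE\log(1+\alpha\|W\|),\qquad\gamma(\lambda)\ge-\sup_{|z|=1,\ |v|\le1}\bE\big(\log|z+\alpha Wv|\big)^- .
\]
The first bound tends to $0$ with $\alpha$. The variables in the second tend to $0$ in probability, uniformly in $z$ and $v$. By Lemma~\ref{lem:ball}(ii), they are bounded in $L^2$ independently of $\alpha$. So the second bound also tends to $0$, and \eqref{eq:rate} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By rotation invariance, the increment of $\log|y(t)|$ has conditional mean $F(s|D_ty(t)|/|y(t)|)$. Hence $F(as)\le\gs\le F(s)$. For real $\lambda$, the same argument with real $z$ gives $F(a|\lambda|s)\le\gamma(\lambda)\le F(|\lambda|s)$. For complex $\lambda$, regard $z(t)$ and $\lambda D_tz(t)$ as real $d\times2$ matrices; Lemma~\ref{lem:subharmonic} then gives $\gamma(\lambda)\ge0$. Finally, $F(s)\le\frac12\log(1+ds^2)$ by Jensen's inequality. Insert these bounds in \eqref{eq:rate}.
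\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:large}}
Both vectors in \eqref{eq:cstar} have all coordinates equal. Condition on $r=|g_1|$ and on $S=\sum_{k\ge2}\sigma(g_k)^2>0$. The conditional means of the two first coordinates are
\[
\frac12\Big(\frac{r}{r^2+S}-\frac{a^2r}{a^2r^2+S}\Big)>0
\quad\text{and}\quad
\frac12\Big(\frac{r}{\sqrt{r^2+S}}-\frac{r}{\sqrt{a^2r^2+S}}\Big)<0 .
\]
So $c_*>0$. We will show that for real $\lambda\notin\{0,1\}$,
\begin{equation}\label{eq:expansion}
\gamma(\lambda)-\gs=\log|\lambda|-\frac{c_*}{s}\Big(\frac1\lambda-1\Big)+o(1/s).
\end{equation}
Also $\gamma(0)-\gs\le-F(as)\to-\infty$. For large $s$, the maximum in \eqref{eq:rate} is therefore attained at $-\lambda_*$ if this is an eigenvalue, and at $\lambda_*$ otherwise. The theorem follows.

\medskip
\emph{Step 1: a one-layer expansion.} Put $\beta=1/s$ and take $z$ real. Divide $y(t)$ by $s^t$ and $z(t)$ by $(s\lambda)^t$. The recursions become
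\begin{equation}\label{eq:scaled}
y(t+1)=\beta y(t)+G^{(t)}D_ty(t),\qquad z(t+1)=\frac\beta\lambda z(t)+G^{(t)}D_tz(t),
\end{equation}
with standard Gaussian matrices $G^{(t)}$. They also make sense for $\beta=0$. Define
\[
H_t=\log\frac{|D_tz(t)|}{|D_ty(t)|},\quad Y_t=\frac{y(t)}{|D_ty(t)|},\quad Z_t=\frac{z(t)}{|D_tz(t)|},\quad\kappa_t=\langle D_tY_t,D_tZ_t\rangle .
\]
Then $|Y_t|,|Z_t|\le1/a$ and $|\kappa_t|\le1$. By \eqref{eq:mean}, $\bE H_t/t\to\gamma(\lambda)-\gs-\log|\lambda|$.

Let $g'$ be an independent copy of $g$, let $g_\kappa=\kappa g+\sqrt{1-\kappa^2}\,g'$, and define, for $b,c\in\R^d$,
\[
K(b,c,\kappa)=\bE\log|D(b+g)(c+g_\kappa)| .
\]
Given $\cF_t$, the pair $(G^{(t)}D_tY_t,G^{(t)}D_tZ_t)$ has the law of $(g,g_{\kappa_t})$. Therefore
\begin{equation}\label{eq:increment}
\bE[H_{t+1}-H_t\mid\cF_t]=K(\beta Y_t,\beta Z_t/\lambda,\kappa_t)-K(\beta Y_t,\beta Y_t,1).
\end{equation}

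The law of $(g,g')$ is invariant under changing the signs of $g_k$ and $g_k'$ together. So $D(g)$ is independent of the absolute values of the coordinates of $g_\kappa$. Since $g_\kappa$ is standard Gaussian, $K(0,0,\kappa)$ does not depend on $\kappa$.

A shift of $g$ gives
\[
K(b,c,\kappa)=\bE\Big[e^{\langle b,g\rangle-|b|^2/2}\log|D(g)w|\Big],\qquad w=c-\kappa b+g_\kappa .
\]
The gradient of $\log|D(g)w|$ in $w$ has norm at most $1/(a|w|)$. As $d\ge2$, the variable $|w|^{-1}$ is bounded in $L^{3/2}$ uniformly in the parameters, and almost surely $w$ does not vanish on a given segment of values of $(b,c)$. We may thus differentiate under the expectation. By uniform integrability, $\nabla_bK$ and $\nabla_cK$ are jointly continuous in $(b,c,\kappa)$.

It follows that \eqref{eq:increment} equals $\beta B(Y_t,Z_t,\kappa_t)+o(\beta)$, uniformly in the state, where $B$ is the continuous function
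\begin{align*}
B(Y,Z,\kappa)={}&\langle\nabla_bK(0,0,\kappa)-\nabla_bK(0,0,1),Y\rangle\\
&+\lambda^{-1}\langle\nabla_cK(0,0,\kappa),Z\rangle-\langle\nabla_cK(0,0,1),Y\rangle .
\end{align*}
Since $K(b,-c,-\kappa)=K(b,c,\kappa)$, we have
\begin{equation}\label{eq:diagonal}
B(Y,Y,1)=B(Y,-Y,-1)=\Big(\frac1\lambda-1\Big)\Big\langle\bE\frac{D(g)^2g}{|\sigma(g)|^2},\,Y\Big\rangle .
\end{equation}

\medskip
\emph{Step 2: averaging.} Write $B_t=B(Y_t,Z_t,\kappa_t)$, and first let $\beta=0$. For $t\ge1$, $Y_t$ then has the law of $g/|\sigma(g)|$. If $|\kappa_t|=1$, this remains so at later times. Otherwise the increment of $\frac12\log(1-\kappa_t^2)$ has the conditional law of
\[
\log|D(g)g\wedge D(g)g'|-\log|D(g)g|-\log|D(g)g_{\kappa_t}| .
\]
Its variance is bounded. Because $K(0,0,\kappa)=K(0,0,0)$, its mean is the constant
\[
\bE\log\frac{|D(g)g\wedge D(g)g'|}{|D(g)g|\,|D(g)g'|}<0 .
\]
By Chebyshev's inequality, $|\kappa_t|\to1$ in probability, uniformly in the initial state. Moreover,
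\[
|Z_t-\operatorname{sign}(\kappa_t)Y_t|\le a^{-1}\sqrt{2-2|\kappa_t|}.
\]
So \eqref{eq:diagonal} shows that, for $\beta=0$, $\bE B_t\to-c_*(1/\lambda-1)$ uniformly in the initial state.

Given $\eta>0$, fix $T$ such that $\bE B_T$ is within $\eta$ of this limit for every initial state. Run \eqref{eq:scaled} with parameters $\beta$ and $0$, using the same matrices and the same initial unit vectors. In the second system, $|z(t)|$ and $\min_k|y_k(t)|$, for $1\le t\le T$, are bounded away from $0$ in probability by Lemma~\ref{lem:ball}(i), uniformly in the initial state. Induction on $t\le T$ shows that, as $\beta\to0$, the two systems have the same $D_t$ with probability tending to one, and their difference tends to $0$ in probability. Both statements are uniform in the initial state. Since $B$ is uniformly continuous and bounded on the relevant compact set, for all small $\beta$ and every initial state,
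\[
\big|\bE B_T+c_*(1/\lambda-1)\big|\le2\eta .
\]
By the Markov property, the same bound holds for $\bE B_t$ at every $t\ge T$. Averaging \eqref{eq:increment} over $t$ gives
\[
\big|\gamma(\lambda)-\gs-\log|\lambda|+\beta c_*(1/\lambda-1)\big|\le2\eta\beta+o(\beta).
\]
As $\eta$ is arbitrary, this proves \eqref{eq:expansion}.\qed

\section{Conclusion}\label{sec:conclusion}

We have computed the oversmoothing rates of random leaky ReLU graph networks at finite width. The non-residual rate is the same as for linear networks. The residual rate is governed by the linearization along a one-vertex trajectory, even for inputs whose vertex features are far apart. Residual connections mitigate oversmoothing when the step size is small, and Theorem~\ref{thm:large} shows that some restriction on the step size is necessary.

Several cases are not covered. For singular $P$ the nonlinear theorems assume reversibility, and the residual one also assumes Gaussian weights. The proofs use the piecewise linearity and homogeneity of $\sigma$, so they do not apply to smooth activations or to networks with biases. We have bounds and an expansion for the exponents in \eqref{eq:rate}, but no closed form. Trained weights and aggregation matrices that vary with the layer also remain open.

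\end{document}
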